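\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\eqD}{\stackrel{\mathcal{D}}{=}}

\begin{document}

\begin{center}
{\LARGE\bf Limit laws and domains of attraction for the ratio of the random sum of squares to the square of the random sum under a fractional moment condition\par}
\vspace{0.6cm}
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\vspace{0.6cm}

\textbf{Abstract:} Let $X_1,X_2,\ldots$ be independent copies of a positive random variable, and let $N(t)$ be an independent counting process such that $N(t)/t$ converges in distribution to some $\Lambda>0$. The ratio
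\[
T_{N(t)}:=\frac{X_1^2+\cdots+X_{N(t)}^2}{(X_1+\cdots+X_{N(t)})^2}
\]
is known to have a nondegenerate limit law when $X_1$ is of Pareto-type with index in $(0,1)$. Assuming about $X_1$ only that $\E X_1^\beta<\infty$ for some $\beta>0$, we find for every $\Lambda$ all limit laws of the unnormalized ratio, together with their domains of attraction. The Pareto condition is necessary for a nondegenerate limit unless $\log\Lambda$ is uniformly distributed modulo some $h>0$. In that case, and only then, further limits arise from semistable laws. The Mellin transform of $\Lambda$ is allowed to vanish.

Without any moment condition, we also show that if the mean and the variance of $T_{N(t)}$ tend to $m\in(0,1)$ and $v$, then $v\geq m(1-m)/3$, with equality exactly for Pareto-type distributions of index $1-m$.

\section{Introduction}

Consider independent and identically distributed positive random variables $X_1,X_2,\ldots$ with distribution function $F$ and moments $\mu_\beta:=\E X_1^\beta\leq\infty$. Put $T_0:=0$ and
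\[
T_n:=\frac{X_1^2+\cdots+X_n^2}{(X_1+\cdots+X_n)^2},\qquad n\geq1.
\]
Throughout the paper, $\{N(t);\,t\geq0\}$ is a counting process that is independent of the $X_i$ and \textit{$\mathcal{D}$-averages in time}, which means that
\begin{equation}\label{aver}
\frac{N(t)}{t}\toD\Lambda\quad\text{as}\quad t\to\infty,\qquad \Pb[0<\Lambda<\infty]=1.
\end{equation}
Mixed Poisson processes are the standard example. The ratio $T_{N(t)}$ governs the sample coefficient of variation and the sample dispersion of the claims observed up to time $t$.

Call $F$ of \textit{Pareto-type} with index $\alpha$ if $1-F(x)=x^{-\alpha}\ell(x)$ with $\ell$ slowly varying. Ladoucette and Teugels~\cite{LT} proved that for $\alpha\in(0,1)$ this condition makes $T_{N(t)}$ converge in distribution to a nondegenerate variable, which we denote by $Z_\alpha$. For $\alpha\geq1$ the ratio tends to zero, and they studied it after normalization. Results of the same kind for nonrandom sample sizes are in \cite{LMRS,AT,ALT,Omey}. All of them start from a hypothesis on $F$. We ask instead which $F$ make $T_{N(t)}$ converge, and to what.

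For a nonrandom sample size the answer is known. By Fuchs, Joffe and Teugels~\cite{FJT} and Mason and Zinn~\cite{MZ}, the relation $\E T_n\to1-\alpha\in(0,1)$ already forces $F$ to be of Pareto-type with index $\alpha$. Related converse theorems are due to Breiman~\cite{Br} and to Chistyakov and G\"otze~\cite{CG}. Subsequential limits are treated by Kevei and Mason~\cite{KM} and by Pavlenkov~\cite{Pav}, who also reports on Lenzi's announced proof~\cite{Len} of Breiman's conjecture. We know of no converse for $T_{N(t)}$.

A random sample size averages the law of $T_n$ on the scale of $\log n$, with the law of $\log\Lambda$ as kernel. If $\E\Lambda^{i\tau}\neq0$ for all real $\tau$, Wiener's Tauberian theorem undoes the averaging. This condition fails already for a portfolio with two equally likely claim intensities, and in general the averaging may erase all frequencies outside an arbitrarily short interval. One might therefore expect many oscillating tails to produce a limit.

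Our main result, Theorem~\ref{main} in Section~\ref{sec3}, shows that very few do. If $\mu_\beta<\infty$ for some $\beta>0$, then $T_{N(t)}$ converges in distribution in exactly three situations:
\begin{itemize}
\item $\int_0^x(1-F(y))\,dy$ is slowly varying, and the limit is $0$;
\item $F$ is of Pareto-type with index $\alpha\in(0,1)$, and the limit is $Z_\alpha$;
\item $F$ is attracted to a semistable law with index in $(0,1)$ and span $h$, and $\log\Lambda$ is uniform modulo $h$.
\end{itemize}
The last condition says that $\Lambda$ obeys Benford's law in base $e^h$. So the zeros of $\E\Lambda^{i\tau}$ matter only when they include all nonzero points of a lattice. The moment condition serves only to exclude an atom of the limit at $1$. Theorem~\ref{atom} shows that it can be dropped for many $\Lambda$, including all discrete, gamma and lognormal ones, if slowly varying tails (with limit $1$) are added to the list.

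The proof treats the limit points of the rescaled Laplace transform of $F$ as a compact dynamical system. At a recurrent point, an expansion of the law of the ratio near $1$ determines the averages of all polynomials in the rescaled transform. This algebra of functions takes the place of Wiener's condition, and it forces periodicity. Nonrecurrent points are then excluded by a weighted form of Young's inequality for a function and its inverse.

Section~\ref{sec2} contains the definitions and the auxiliary results. In Section~\ref{sec4} we turn to risk measures and prove the variance bound stated in the abstract. Section~\ref{sec5} records what is left open.

\section{Preliminaries}\label{sec2}

We write $\xi_j$ for a gamma variable with density $x^{j-1}e^{-x}/(j-1)!$, independent of everything else, and we put
\[
W:=\xi_2/\Lambda,\qquad \Psi(s):=1-\E e^{-sX_1}\quad(s>0).
\]
Four classical results will be used.
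\begin{itemize}
\item \textit{Karamata's theorem} \cite[Corollary 8.1.7]{BGT}. For $\alpha\in[0,1)$, $\Psi$ is regularly varying at $0$ with index $\alpha$ if and only if $1-F$ is regularly varying at $\infty$ with index $-\alpha$. For $\alpha=1$ the equivalent condition is slow variation of $\int_0^x(1-F(y))\,dy$.
\item \textit{Mecke's formula} \cite[Chapter 4]{LP}. If $\mathcal{N}=\sum_i\delta_{J_i}$ is a Poisson process with intensity $\nu$ and $f\geq0$ is measurable, then $\E\sum_if(J_i,\mathcal{N}-\delta_{J_i})=\int\E f(x,\mathcal{N})\,\nu(dx)$.
\item \textit{Birkhoff's theorem} \cite[Chapter 1]{Fu}. A continuous map $\theta$ of a nonempty compact metric space into itself has a point $x$ with $\theta^{n_j}x\to x$ for some $n_j\to\infty$.
\item \textit{Wiener's division theorem} \cite[Chapter II]{Ko}. If the Fourier transform of $\phi\in L^1(\R)$ is supported by a compact set on which that of a probability measure $\pi$ has no zero, then $\phi=\psi*\pi$ for some $\psi\in L^1(\R)$.
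\end{itemize}

An \textit{exponent} is a nonzero function of the form
\[
\Phi(s)=\kappa_0+\kappa_1s+\int_{(0,\infty)}(1-e^{-sx})\,\nu(dx)<\infty,\qquad s>0,
\]
with $\kappa_0,\kappa_1\geq0$ and $\nu$ a measure. The representation is unique, and $\Psi$ is an example. Let $\cB$ be the set of exponents with $\Phi(1)=1$, under pointwise convergence. For $\Phi\in\cB$ we have $\Phi(s)=\int\frac{1-e^{-sx}}{1-e^{-x}}\,\gamma(dx)$, where
\[
\gamma:=\kappa_1\delta_0+(1-e^{-x})\,\nu(dx)+\kappa_0\delta_\infty
\]
is a probability measure on $[0,\infty]$. The map $\gamma\mapsto\Phi$ is a continuous bijection from a compact space, hence a homeomorphism. Thus $\cB$ is compact and metrizable. Convergence in $\cB$ is locally uniform and implies vague convergence of $\nu$ on $(0,\infty)$. By concavity, $\min(1,s)\leq\Phi(s)\leq\max(1,s)$ on $\cB$.

Suppose that $\kappa_0=0$, and let $J_i$ be the points of a Poisson process with intensity $t\nu$. Define
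\[
S_\Phi(t):=\kappa_1t+\sum_iJ_i,\qquad T_\Phi(t):=\frac{\sum_iJ_i^2}{S_\Phi(t)^2}\qquad(0/0:=0),
\]
so that $\E e^{-sS_\Phi(t)}=e^{-t\Phi(s)}$. When $t$ is random, the construction is made conditionally on $t$. We rescale $\Phi$ by
\[
\Phi_w(s):=\frac{\Phi(s\,\Phi^{-1}(w))}{w},\qquad0<w<\Phi(\infty).
\]
Then $\Phi_w\in\cB$, $(\Phi_w)_x=\Phi_{wx}$ and $T_{\Phi_w}(t)\eqD T_\Phi(t/w)$. For $w\geq\Phi(\infty)$ we set $\Phi_w:=0$.

Call $\Phi$ \textit{proper} if $\Phi(0+)=0$ and $\Phi(\infty)=\infty$. Its \textit{orbit} is then $\cO(\Phi):=\{\Phi_w:w>0\}$. If exponents converge to a proper $\Phi$, their inverses converge locally uniformly, so that $(\Phi,w)\mapsto\Phi_w$ is continuous at proper $\Phi$. A subset of $\cB$ is \textit{invariant} if it is preserved by all the maps $\Phi\mapsto\Phi(b\,\cdot)/\Phi(b)$, $b>0$. Our central object is the nonempty compact invariant set
\[
\cH:=\{\text{limit points of }\Psi_w\text{ in }\cB\text{ as }w\downarrow0\}.
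\]
It equals $\{s^\alpha\}$ exactly when $\Psi$ is regularly varying at $0$ with index $\alpha$.

An exponent has \textit{order} $\alpha$ if $\Phi(s)/s^\alpha$ is bounded away from $0$ and $\infty$. Let $\Phi\in\cB$ have order $\alpha\in(0,1)$. Then $\Phi$ is proper, $\kappa_1=0$, and
\[
\Pi(\Phi):=\{u\in\R:\Phi_{e^u}=\Phi\}=\{u\in\R:\Phi(e^{u/\alpha}s)=e^u\Phi(s)\text{ for all }s\}
\]
is a closed subgroup of $\R$. (The two sets agree because $\Phi(cs)\equiv e^u\Phi(s)$ forces $c^\alpha=e^u$.) If $\Pi(\Phi)=\R$, then $\Phi(s)=s^\alpha$ is stable. The law of $T_\Phi(t)$ then does not depend on $t$, and we take it as the definition of $Z_\alpha$. If $\Pi(\Phi)=h\mathbb{Z}$ with $h>0$, we call $\Phi$ \textit{semistable with index $\alpha$ and span $h$}; stable exponents are thus excluded from this term. The orbit is then compact, and the law of $T_\Phi(t)$ is $h$-periodic in $\log t$.

We say that $F$ is \textit{attracted} to a semistable $\Phi$ if there are integers $k_n\uparrow\infty$ with $k_{n+1}/k_n$ bounded, and numbers $s_n>0$, such that $s_n(X_1+\cdots+X_{k_n})\toD S_\Phi(1)$. For background on this notion, known as geometric partial attraction, see \cite{CM}.

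\begin{lemma}\label{attr}
$F$ is attracted to a semistable $\Phi$ if and only if $\cH=\cO(\Phi)$.
\end{lemma}

\begin{proof}
In terms of Laplace transforms, attraction means that $k_n\Psi(s_ns)\to\Phi(s)$ for all $s$. If it holds, then $w_n:=\Psi(s_n)\sim1/k_n$ and $\Psi_{w_n}\to\Phi$. Every small $w$ can be written as $w_nx$ with $x$ in a fixed compact subset of $(0,\infty)$. Hence $\cH\subset\cO(\Phi)$, and equality follows from invariance.

Conversely, let $\cH=\cO(\Phi)$. Each limit point of $\Psi_{e^{-2nh}}$ is $\Phi_{1/x}$ for some $x\in[1,e^h]$. We can therefore choose $x_n\in[1,e^h]$ so that $\Psi_{w_n}\to\Phi$ for $w_n:=x_ne^{-2nh}$. Take $k_n:=\lfloor1/w_n\rfloor$ and $s_n:=\Psi^{-1}(w_n)$.
\end{proof}

The next lemma relates $T_{N(t)}$ to $\cH$.

\begin{lemma}\label{poiss}
$(a)$ For continuous $f$ on $[0,1]$, $\E f(T_{N(t)})-\E f(T_\Psi(t\Lambda))\to0$ as $t\to\infty$.

$(b)$ If $t_n\to\infty$ and $\Psi_{1/t_n}\to\Phi$ with $\Phi$ proper, then $T_{N(tt_n)}\toD T_\Phi(t\Lambda)$ for every $t>0$.
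\end{lemma}

\begin{proof}
$(a)$ For $1\leq m\leq n$ put $D:=(X_{m+1}+\cdots+X_n)/(X_1+\cdots+X_n)$. Then $0\leq T_n-(1-D)^2T_m\leq D^2$, so that $\E|T_n-T_m|\leq2\E D=2(1-m/n)$. Also $T_\Psi(t\Lambda)\eqD T_{N'(t)}$, where $N'$ is a mixed Poisson process with mixing variable $\Lambda$. Realize $N(t)$ and $N'(t)$ as quantile transforms of one uniform variable independent of the $X_i$. By (\ref{aver}), both tend to infinity and their ratio tends to $1$, almost surely. Hence $\E|T_{N(t)}-T_{N'(t)}|\to0$.

$(b)$ For an element of $\cB$ with $\kappa_0=0$, the Laplace transform of $(\sum J_i^2,S_\Phi(t))$ at $r,s>0$ is
\[
\exp\Big(-t\int\frac{1-e^{-rx^2-sx}}{1-e^{-x}}\,\gamma(dx)\Big),
\]
and the integrand is continuous on $[0,\infty]$. Since $S_\Phi(t)>0$ almost surely for proper $\Phi$, we obtain $T_\Psi(tt_n)\eqD T_{\Psi_{1/t_n}}(t)\toD T_\Phi(t)$. Now integrate over $\Lambda$ and use $(a)$.
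\end{proof}

The mass of the ratio near $1$ carries information about the rescaled exponents. To measure it, put
\[
\eta_\lambda(z):=\frac{2\lambda}{2\lambda+1-z},\qquad\lambda>0,\ z\in[0,1].
\]

\begin{lemma}\label{first}
Let $\Phi$ be an exponent with $\kappa_0=\kappa_1=0$, and let $b:=\Phi(\infty)$. For all $t,\lambda>0$,
\[
\big|\E\Phi_{\xi_2/t}(\lambda)-\E\eta_\lambda(T_\Phi(t))\big|\leq3\lambda+tb\,e^{-tb},
\]
where the last term is $0$ if $b=\infty$.
\end{lemma}

\begin{proof}
Write $S,T$ for $S_\Phi(t),T_\Phi(t)$ and let $H:=\sum_i\lambda J_i/(\lambda J_i+S-J_i)$. Mecke's formula, integration by parts and the substitution $w=\Phi(s)$ give
\[
\E H=t\int_0^\infty\lambda\Phi'(\lambda s)e^{-t\Phi(s)}ds=tb\,e^{-tb}+\int_0^bt^2we^{-tw}\Phi_w(\lambda)\,dw.
\]
It remains to show that $|H-\eta_\lambda(T)|\leq3\lambda$. This is clear if there is at most one point. Otherwise let $p:=\max_iJ_i/S$, $q:=1-p$, $y:=q/p$ and $z:=(1-T)/2$. A largest point contributes $\lambda/(\lambda+y)$ to $H$. Every other point is at most $S/2$, so together they contribute between $0$ and $2\lambda$. From $p^2\leq T\leq\min(p,p^2+q^2)$ we get $q\max(\frac12,p)\leq z\leq y$. Therefore
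\[
0\leq\eta_\lambda(T)-\frac{\lambda}{\lambda+y}\leq\lambda\Big(\frac1z-\frac1y\Big)\leq\lambda\min\Big(\frac{2-p}{1-p},\frac{1+p}{p}\Big)\leq3\lambda.\qedhere
\]
\end{proof}

Lemma~\ref{first} uses only the leading term of an expansion near $1$. Under a recurrence assumption all the terms can be separated, which gives the key result of this section. Removing one jump at a time by Mecke's formula is familiar from size-biased sampling~\cite{PPY}.

\begin{lemma}\label{key}
Let $\Phi^{(1)},\Phi^{(2)}\in\cB$ have order $\alpha\in(0,1)$. Assume that there are $\epsilon_n\downarrow0$ and $a_n>0$ such that $\Phi^{(i)}(\epsilon_ns)/a_n\to\Phi^{(i)}(s)$ for all $s>0$ and $i=1,2$. If $T_{\Phi^{(1)}}(t\Lambda)\eqD T_{\Phi^{(2)}}(t\Lambda)$ for every $t>0$, then
\[
\Phi^{(1)}_{1/\Lambda}\eqD\Phi^{(2)}_{1/\Lambda}\quad\text{as random elements of }\cB.
\]
\end{lemma}

\begin{proof}
Fix $t$ and put $L:=t\Lambda$. Let $\Phi$ be either exponent, and let $(S,T):=(S_\Phi(L),T_\Phi(L))$. For $k\geq0$ define a measure $M_k$ on $[0,1]\times(0,\infty)^k$ by
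\[
\int f\,dM_k:=\E\Big\{L^k\int f\Big(T,\frac S{x_1},\ldots,\frac S{x_k}\Big)\nu(dx_1)\cdots\nu(dx_k)\Big\}.
\]

\textit{Step 1: three properties of $M_k$.} We have $\nu[x,\infty)\leq2\Phi(1/x)\leq Cx^{-\alpha}$. For $k\geq1$ we also have
\[
\E\{S^{-k\alpha}\mid L\}=\frac1{\Gamma(k\alpha)}\int_0^\infty s^{k\alpha-1}e^{-L\Phi(s)}ds\leq C_kL^{-k}.
\]
It follows that
\begin{equation}\label{mass}
M_k\big([0,1]\times(0,b]^k\big)\leq C_k'\,b^{k\alpha},\qquad b>0.
\end{equation}

Next, for $f$ continuous with compact support in $[0,1]\times(0,\infty)^k$,
\begin{equation}\label{rec}
a_n^{-k}\int f(z,y/\epsilon_n)\,dM_k(z,y)\longrightarrow\int f\,dM_k.
\end{equation}
Indeed, the left side is obtained from the right side by keeping $(L,S,T)$ and replacing $\nu$ with the measure $\nu_n$ of the exponent $\Phi(\epsilon_n\cdot)/a_n$. Now $\nu_n\to\nu$ vaguely. Moreover $\nu_n[x,\infty)\leq Cx^{-\alpha}$ uniformly in $n$, because $a_n/\epsilon_n^\alpha$ is bounded away from $0$ and $\infty$. Dominated convergence applies, with a multiple of $L^kS^{-k\alpha}$ as majorant.

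Finally, if $T>1/2$, then exactly one point exceeds the sum of all the others. Apply Mecke's formula to this point, called $x_0$, and denote the coordinates of $M_{k+1}$ by $(z,y_0,\ldots,y_k)$. For every $M_k$-integrable $f$ that vanishes when its first argument is at most $1/2$, we get
\begin{equation}\label{step}
\int f\,dM_k=\int_{y_0<1}f\Big(\frac{1+zy_0^2}{(1+y_0)^2},\ \frac{1+y_0}{y_0}(y_1,\ldots,y_k)\Big)\,dM_{k+1}.
\end{equation}

\textit{Step 2: $M_k^{(1)}=M_k^{(2)}$ for all $k$.} For $k=0$ this is the hypothesis. Assume it for $k$, and put
\[
\Delta:=M^{(1)}_{k+1}-M^{(2)}_{k+1},\qquad\Delta_j(dy):=\int_{z\in[0,1]}(1-z)^j\,\Delta(dz,dy).
\]
By (\ref{mass}) these signed measures are finite on bounded sets. Since polynomials are dense in $C[0,1]$, it suffices to prove that every $\Delta_j$ vanishes. Let $j\geq0$ and assume that $\Delta_i=0$ for all $i<j$.

Take $g\in C_c^\infty((0,\infty)\times(0,\infty)^k)$. Integrating $j$ times from $u=\infty$ yields a smooth function $\chi(u,v)$, $u\geq0$, with $\partial_u^j\chi=g$ and with support in $[0,R]\times[1/R,R]^k$ for some $R>1$. For small $\epsilon$, we may use (\ref{step}) with $f(z,v):=\chi((1-z)/(2\epsilon),v)$. Subtracting the identities for the two exponents gives
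\begin{equation}\label{zero}
\int_{y_0<1}\chi\big(u+\tfrac12(1-z)uy_0,\,v\big)\,d\Delta=0,\quad\text{where}\quad u:=\frac{y_0}{\epsilon(1+y_0)^2},\quad v:=\frac{1+y_0}{y_0}(y_1,\ldots,y_k).
\end{equation}
On $\{y_0<1\}$, the integrand and all the functions $\partial_u^i\chi(u,v)$ vanish outside
\[
E_\epsilon:=\{y_0\leq4R\epsilon,\ y_1,\ldots,y_k\leq Ry_0\}.
\]
By (\ref{mass}), $|\Delta|(E_\epsilon)=O(\epsilon^{(k+1)\alpha})$. Uniformly on $E_\epsilon$, Taylor's formula expresses the integrand as
\[
\sum_{i=0}^j\frac{(1-z)^i}{i!}\Big(\frac{uy_0}2\Big)^i\partial_u^i\chi(u,v)+O(\epsilon^{j+1}).
\]
As $u$ and $v$ do not involve $z$, the terms with $i<j$ integrate to exactly zero. On $E_\epsilon$ we also have $u=y_0/\epsilon+O(\epsilon)$ and $v=(y_1,\ldots,y_k)/y_0+O(\epsilon)$. The term with $i=j$ is therefore
\[
\frac{\epsilon^j(1-z)^j}{2^jj!}\,\tilde g(y/\epsilon)+O(\epsilon^{j+1}),\qquad\tilde g(y):=y_0^{2j}\,g\Big(y_0,\frac{y_1}{y_0},\ldots,\frac{y_k}{y_0}\Big),
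\]
and $\tilde g(y/\epsilon)$ vanishes outside $E_\epsilon$ too. Thus (\ref{zero}) implies
\[
\int\tilde g(y/\epsilon)\,d\Delta_j=O\big(\epsilon^{1+(k+1)\alpha}\big).
\]
Put $\epsilon=\epsilon_n$, divide by $a_n^{k+1}$ and apply (\ref{rec}). The result is $\int\tilde g\,d\Delta_j=0$. Since $\tilde g$ ranges over all of $C_c^\infty((0,\infty)^{k+1})$, we conclude that $\Delta_j=0$. Both inductions are complete.

\textit{Step 3: return to the exponents.} Given $\lambda_1,\ldots,\lambda_k>0$, choose
\[
f(z,y):=\int_0^\infty e^{-r}\prod_{j=1}^k(1-e^{-\lambda_jr/y_j})\,dr.
\]
Since $\E\{Se^{-sS}\mid L\}=L\Phi'(s)e^{-L\Phi(s)}$, the substitutions $r=sS$ and $w=\Phi(s)$ lead to
\[
\int f\,dM_k=\E\int_0^\infty L^{k+1}\Phi'(s)e^{-L\Phi(s)}\prod_{j=1}^k\Phi(\lambda_js)\,ds=k!\,\E\prod_{j=1}^k\Phi_{\xi_{k+1}/(t\Lambda)}(\lambda_j).
\]
By Step 2 this is the same for both exponents, for all $k$ and $t$. Factors with $\lambda_j=1$ equal $1$ and can be added freely. For any integer $m>k$, using $m-1$ factors and $t=m$, we see that $\E\prod_{j\leq k}\Phi_{\xi_m/(m\Lambda)}(\lambda_j)$ is the same for both exponents. As $\xi_m/m\to1$ in probability, so is $\E\prod_{j\leq k}\Phi_{1/\Lambda}(\lambda_j)$. By the Stone--Weierstrass theorem, products of evaluations span a dense subspace of $C(\cB)$, and the lemma follows.
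\end{proof}

\section{Limit Laws and Domains of Attraction for $T_{N(t)}$}\label{sec3}

No tail index is assumed to exist. We first show that convergence of $T_{N(t)}$ produces one.

\begin{lemma}\label{index}
Suppose that $T_{N(t)}\toD Z$. Then there are $\alpha\in[0,1]$ and $K<\infty$ such that
\begin{equation}\label{order}
K^{-1}s^\alpha\leq\Phi(s)\leq Ks^\alpha\qquad\text{for all }\Phi\in\cH,\ s>0.
\end{equation}
Moreover, $\alpha=0$ if and only if $\Pb[Z=1]>0$, and in that case $\mu_\beta=\infty$ for every $\beta>0$.
\end{lemma}

\begin{proof}
Let $\lambda\in(0,1]$ and $G(\lambda):=\E\eta_\lambda(Z)$. Lemmas \ref{poiss}$(a)$ and \ref{first} give
\begin{equation}\label{G}
\limsup_{w\downarrow0}\big|\E\Psi_{wW}(\lambda)-G(\lambda)\big|\leq3\lambda.
\end{equation}
Since $G(\lambda)\geq2\lambda/3$, and $\lambda\leq\Psi_w(\lambda)\leq1$ for $w<1$, all limit points of $\E\Psi_{wW}(\lambda)$ lie in $[G(\lambda)/4,6G(\lambda)]$.

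Let $R_*(\lambda)$ and $R^*(\lambda)$ be the lower and upper limits of $\Psi_w(\lambda)$ as $w\downarrow0$, that is, of $\Psi(\lambda s)/\Psi(s)$ as $s\downarrow0$. The function $w\Psi_w(\lambda)$ increases on $(0,1)$. Hence $\Psi_{wW}(\lambda)\geq\Psi_w(\lambda)/2$ when $1\leq W\leq2$ and $w<1/2$, so that $R^*\leq CG$ with $C:=12/\Pb[1\leq W\leq2]$. Choose $b>1$ with $C\,\Pb[W\notin[1/b,b]]\leq1/8$. For $W\in[1/b,b]$ and $w<1/b$ we have $\Psi_{wW}(\lambda)\leq b^2\Psi_{wb}(\lambda)$. Fatou's lemma on the complementary event then yields $G/4\leq b^2R_*+G/8$. Altogether,
\begin{equation}\label{comp}
G/(8b^2)\leq R_*\leq R^*\leq CG\quad\text{on }(0,1].
\end{equation}

The function $R^*$ is submultiplicative, $R_*$ is supermultiplicative, and both are monotone. By Fekete's lemma and (\ref{comp}), the ratios $\log R^*(\lambda)/\log\lambda$ and $\log R_*(\lambda)/\log\lambda$ have a common limit $\alpha\in[0,1]$ as $\lambda\downarrow0$, and $R_*(\lambda)\leq\lambda^\alpha\leq R^*(\lambda)$. This proves (\ref{order}) for $s\leq1$, with $K:=8b^2C$. For $s>1$, evaluate $\Phi(s\,\cdot)/\Phi(s)\in\cH$ at $1/s$.

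We have also shown that $G(\lambda)/\lambda^\alpha$ is bounded away from $0$ and $\infty$. Since $G(0+)=\Pb[Z=1]$, the criterion for $\alpha=0$ follows. Let $\alpha=0$ and $\beta\in(0,1]$, and choose $\lambda$ with $\lambda^\beta<1/K$. Then $R_*(\lambda)>\lambda^\beta$, so that $\Psi(\lambda^n)/\lambda^{n\beta}\to\infty$. As $\Psi(s)\leq\mu_\beta s^\beta$, we get $\mu_\beta=\infty$.
\end{proof}

\paragraph{Case 1: $\Pb[Z=1]=0$.}

This case contains our main result. Below, $U$ is uniformly distributed on $(0,1)$.

\begin{theo}\label{main}
Assume \eqref{aver} and let $Z$ be a random variable with $\Pb[Z=1]=0$. Then $T_{N(t)}\toD Z$ as $t\to\infty$ if and only if one of the following holds:
\begin{itemize}
\item[$(a)$] $\int_0^x(1-F(y))\,dy$ is slowly varying and $Z=0$ almost surely;
\item[$(b)$] $F$ is of Pareto-type with index $\alpha\in(0,1)$ and $Z\eqD Z_\alpha$;
\item[$(c)$] $F$ is attracted to a semistable $\Phi$ with index $\alpha\in(0,1)$ and span $h$, $\log\Lambda$ is uniformly distributed modulo $h$, and $Z\eqD T_\Phi(e^{hU})$.
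\end{itemize}
If $\mu_\beta<\infty$ for some $\beta>0$, a limit of $T_{N(t)}$ has no atom at $1$, so that this list covers every case of convergence.
\end{theo}

\begin{proof}
The last assertion is contained in Lemma~\ref{index}.

For sufficiency, Karamata's theorem and Lemma~\ref{attr} show that $\cH=\cO(\Phi)$, where $\Phi(s)=s$ in $(a)$ and $\Phi(s)=s^\alpha$ in $(b)$. By Lemma~\ref{poiss}$(b)$, every sequence of times tending to infinity has a subsequence along which $T_{N(t)}\toD T_\Phi(\Lambda/w)$ for some $w>0$. The law of $T_\Phi(t)$ is constant in $(a)$ and $(b)$, and $h$-periodic in $\log t$ in $(c)$. In each case the subsequential limit is the stated one, whatever $w$ is.

For necessity, let $T_{N(t)}\toD Z$. Then (\ref{order}) holds with $\alpha>0$, so every element of $\cH$ is proper. Lemma~\ref{poiss}$(b)$ gives
\begin{equation}\label{const}
T_\Phi(t\Lambda)\eqD Z\qquad\text{for all }\Phi\in\cH,\ t>0.
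\end{equation}

Suppose first that $\alpha=1$. For $\Phi\in\cH$, the monotone function $\Phi(s)/s$ has a finite positive limit at $0$, so that $\Phi(bs)/\Phi(b)\to s$ as $b\downarrow0$. The identity function thus belongs to $\cH$, and (\ref{const}) gives $Z=0$. By (\ref{const}) again, every element of $\cH$ has $\nu=0$. Hence $\cH=\{s\}$, which is $(a)$.

From now on $\alpha\in(0,1)$. Call $\Phi\in\cH$ \textit{recurrent} if $\Phi(\epsilon_n\cdot)/\Phi(\epsilon_n)\to\Phi$ for some $\epsilon_n\downarrow0$. By Birkhoff's theorem for the map $\Phi\mapsto\Phi(\cdot/2)/\Phi(1/2)$, every nonempty compact invariant subset of $\cH$ contains a recurrent element.

\textit{Step 1: recurrent elements are stable or semistable.} Let $\Phi$ be recurrent and $w>0$. In view of (\ref{const}), Lemma~\ref{key} applies to $\Phi$ and $\Phi_w$, with $a_n=\Phi(\epsilon_n)$. So the law of $\Phi_{w/\Lambda}$ does not depend on $w$. The map $u\mapsto\Phi_{e^u}$ induces a continuous injection of $\R/\Pi(\Phi)$ into $\cB$. Testing on the images of compact sets, we see that the law of $\log\Lambda$ modulo $\Pi(\Phi)$ is translation invariant. No probability measure on $\R$ has this property. Hence either $\Phi(s)=s^\alpha$, or $\Phi$ is semistable with some span $h$ and $\log\Lambda$ is uniform modulo $h$.

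\textit{Step 2: the recurrent elements form one orbit.} Let $\Phi^{(1)}$ and $\Phi^{(2)}$ be recurrent. By Step 1, $\Phi^{(i)}(c_is)=c_i^\alpha\Phi^{(i)}(s)$ for some $c_i>1$. By Dirichlet's approximation theorem there are $\epsilon_n\downarrow0$ such that $\log\epsilon_n\to0$ modulo $\log c_1$ and modulo $\log c_2$. Lemma~\ref{key} applies with $a_n=\epsilon_n^\alpha$. The two compact orbits thus carry a common probability measure, so they meet and hence coincide.

Denote this orbit by $\cO=\cO(\Phi^{(0)})$, and fix $c>1$ with $\Phi^{(0)}(cs)=c^\alpha\Phi^{(0)}(s)$. It remains to prove that an arbitrary $\Phi\in\cH$ belongs to $\cO$.

\textit{Step 3: comparison of $\Phi$ with its limits at $0$ and at $\infty$.} For exponents $A,B$ that obey the bounds in (\ref{order}), put
\[
I(A,B;w,\lambda):=\E\,\frac{A(\lambda B^{-1}(wW))}{wW},\qquad w,\lambda>0.
\]
The integrand is at most $K^2\lambda^\alpha$, so $I$ is continuous in $(A,B)$. Let $g(\lambda):=\E\Phi^{(0)}_W(\lambda)$. Then $g(1)=1$ and $g(c\lambda)=c^\alpha g(\lambda)$. By Lemma~\ref{first} and (\ref{const}), both $g(\lambda)$ and $I(\Phi,\Phi;w,\lambda)=\E\Phi_{wW}(\lambda)$ are within $3\lambda$ of $\E\eta_\lambda(Z)$.

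For $m\in\mathbb{Z}$ put $\Phi^{[m]}(s):=c^{-m\alpha}\Phi(c^ms)$. These exponents obey the bounds in (\ref{order}), and
\[
I(\Phi^{[m]},\Phi^{[n]};w,\lambda)=c^{(n-m)\alpha}\,I(\Phi,\Phi;c^{n\alpha}w,c^{m-n}\lambda).
\]
Consequently,
\begin{equation}\label{far}
\big|I(\Phi^{[m]},\Phi^{[n]};w,\lambda)-g(\lambda)\big|\leq6\lambda\,c^{-(n-m)(1-\alpha)}.
\end{equation}

The limit points of $\Phi(b\,\cdot)/\Phi(b)$ as $b\downarrow0$ form a nonempty compact invariant subset of $\cH$, which must meet $\cO$. The same holds as $b\to\infty$. Write $b=c^m\theta$ with $\theta\in[1,c)$, and pass to subsequences along which $\theta$ and $c^{-m\alpha}\Phi(b)$ converge. We obtain $m_j\to-\infty$ and $n_j\to\infty$ such that
\[
\Phi^{[m_j]}\to A,\qquad\Phi^{[n_j]}\to B,
\]
where each of $A$ and $B$ is a positive multiple of a dilation of $\Phi^{(0)}$. In particular $A(cs)=c^\alpha A(s)$, and $A(s)=aB(bs)$ for some $a,b>0$.

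Taking $(m,n)=(m_j,0)$ and then $(m,n)=(0,n_j)$ in (\ref{far}), we find
\[
I(A,\Phi;1,1)=1,\qquad I(\Phi,B;w,\lambda)=g(\lambda)\quad\text{for all }w,\lambda>0.
\]
Hence $I(\Phi,A;w,1)=a^{-1}I(\Phi,B;w/a,1/b)$ does not depend on $w$. Its value is $1$, because
\[
I(\Phi,A;c^{m_j\alpha},1)=I(\Phi^{[m_j]},A;1,1)\longrightarrow I(A,A;1,1)=1.
\]
For the increasing homeomorphism $f:=A\circ\Phi^{-1}$ of $(0,\infty)$, we have thus proved that
\begin{equation}\label{both}
\E\,\frac{f(W)}W=\E\,\frac{f^{-1}(W)}W=1.
\end{equation}

\textit{Step 4: $f$ is the identity.} The variable $W$ has density $x\,\omega(x)$, where $\omega(x):=\E\{\Lambda^2e^{-\Lambda x}\}$ is strictly decreasing. Put $\sigma(x,y):=\mathbf{1}_{\{y<f(x)\}}-\mathbf{1}_{\{y<x\}}$ for $x,y>0$. Then $\int\sigma\,dy=f(x)-x$ and $\int\sigma\,dx=y-f^{-1}(y)$. By (\ref{both}) and Fubini's theorem,
\[
0=\int_0^\infty(f(x)-x)\,\omega(x)\,dx+\int_0^\infty(f^{-1}(y)-y)\,\omega(y)\,dy=\iint\sigma(x,y)\big(\omega(x)-\omega(y)\big)\,dx\,dy.
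\]
All integrals converge absolutely, since $f(x)/x$ and $f^{-1}(x)/x$ are bounded. The last integrand is nonnegative, and it is positive strictly between the diagonal and the graph of $f$. Hence $f(x)\equiv x$ and $\Phi=A$. As $\Phi(1)=1$, this means that $\Phi\in\cO$.

We have shown that $\cH=\cO$. If $\Phi^{(0)}$ is stable, Karamata's theorem gives the condition on $F$ in $(b)$. Otherwise Lemma~\ref{attr} and Step 1 give the conditions on $F$ and $\Lambda$ in $(c)$. The law of $Z$ is then identified by (\ref{const}).
\end{proof}

The limits in $(b)$ and $(c)$ are nondegenerate, since they are smaller than $1$ almost surely and have $1$ in their support. Sufficiency in $(b)$ is Theorem~1 of \cite{LT}. Sufficiency in $(c)$ rests on the mechanism by which logarithmic averaging removes the oscillations of the St.~Petersburg game~\cite{BCC}. The substance of Theorem~\ref{main} is the necessity.

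Case $(c)$ occurs for all $\alpha\in(0,1)$ and $h>0$. Indeed, let $c:=e^{h/\alpha}$ and $\Pb[X_1=c^k]=(e^h-1)e^{-kh}$ for $k\geq1$. Then
\[
e^{nh}\Psi(c^{-n}s)\longrightarrow(e^h-1)\sum_{k\in\mathbb{Z}}e^{-kh}\big(1-e^{-sc^k}\big),
\]
which is a multiple of a semistable exponent with span $h$. This $F$ is not of Pareto-type, and $\mu_\beta<\infty$ for $\beta<\alpha$. We thus obtain the exact replacement for Wiener's condition.

\begin{cor}\label{sharp}
Under \eqref{aver}, the following are equivalent:
\begin{itemize}
\item[$(i)$] every $F$ that has a finite moment of some positive order and gives $T_{N(t)}$ a nondegenerate limit law is of Pareto-type with index in $(0,1)$;
\item[$(ii)$] $\log\Lambda$ is not uniform modulo any $h>0$, that is, there is no $\tau>0$ with $\E\Lambda^{ik\tau}=0$ for all integers $k\geq1$.
\end{itemize}
\end{cor}

\paragraph{Case 2: $\Pb[Z=1]>0$.}

Here all moments of positive order are infinite. If $1-F$ is slowly varying, then the ratio of the maximum to the sum tends to $1$ in probability (Darling~\cite{Da}), and so does $T_{N(t)}$. Any other instance of this case puts strong restrictions on $\Lambda$.

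\begin{theo}\label{atom}
Assume \eqref{aver}. Suppose that $T_{N(t)}\toD Z$ with $p:=\Pb[Z=1]>0$ and that $1-F$ is not slowly varying. Then $\log\Lambda$ has a bounded density, and there is $l>0$ such that $\tau\mapsto\E\Lambda^{i\tau}$ has a zero in every real interval of length $l$.
\end{theo}

\begin{proof}
By Karamata's theorem, there are $w_n\downarrow0$ such that $\Psi_{w_n}$ tends to a nonconstant $\Phi$. By Lemma~\ref{index}, $a:=\Phi(0+)<b:=\Phi(\infty)<\infty$. For $\lambda\leq1$ and $x<1/w_n$, the quantity
\[
x\Psi_{w_nx}(\lambda)=\Psi_{w_n}\big(\lambda\Psi_{w_n}^{-1}(x)\big)
\]
is at most $x$ and increases in both $x$ and $\lambda$. By Helly's theorem we may assume that it converges pointwise to some $f_\lambda(x)$ for each $\lambda=1,\frac12,\frac13,\ldots$. Let $f$ be the limit of $f_\lambda$ as $\lambda\downarrow0$.

If $x<b$, then $\Psi_{w_n}^{-1}(x)$ stays bounded, so $f(x)\leq a$. If $x>b$, then $\Psi_{w_n}^{-1}(x)\to\infty$, so $f(x)\geq b$. The nondecreasing function $f$ therefore jumps by at least $b-a$ at $b$.

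Use (\ref{G}) with $w=w_n/t$ and let $\lambda\downarrow0$. This gives
\[
p=\E\,\frac{f(W/t)}{W/t}=t^2\int_0^\infty e^{-ty}\,\E\{\Lambda f(y/\Lambda)\}\,dy,\qquad t>0.
\]
By uniqueness of Laplace transforms and monotonicity, $\E\{\Lambda f(y/\Lambda)\}=py$ for all $y>0$. Comparing $y=bx$ with $y=bx'$ for $x<x'$, we get
\[
(b-a)\,\E\big\{\Lambda\mathbf{1}_{\{x<\Lambda<x'\}}\big\}\leq pb\,(x'-x).
\]
Thus the law $\pi$ of $\log\Lambda$ has a density bounded by $pb/(b-a)$.

The function $r(v):=e^{-v}f(e^v)-p$ is bounded, has uniformly bounded variation on intervals of length $1$, and satisfies $r*\pi=0$. Suppose that for each $n$ there is an interval $[\tau_n-n,\tau_n+n]$ on which $\E\Lambda^{i\tau}\neq0$. Take a Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is supported by $[-1,1]$, and put $\varphi_n(v):=e^{i\tau_nv}\varphi(nv)$. Wiener's division theorem gives $r*\varphi_n'=0$. After integration by parts,
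\[
\int\varphi_n(\log b-v)\,dr(v)=0.
\]
By dominated convergence, the left side tends to the jump of $r$ at $\log b$, which is positive. This contradiction ends the proof.
\end{proof}

\section{Applications to Risk Measures}\label{sec4}

\subsection{Sample Coefficient of Variation and Sample Dispersion}

On $\{N(t)\geq1\}$, let $\overline X$ and $\hat\sigma^2$ be the mean and the variance of the empirical distribution of $X_1,\ldots,X_{N(t)}$. The \textit{sample coefficient of variation} is $\widehat{\mathrm{CoVar}}:=\hat\sigma/\overline X$, and the \textit{sample dispersion} is $\widehat{\mathrm D}:=\hat\sigma^2/\overline X$. They satisfy
\begin{equation}\label{risk}
\frac{\widehat{\mathrm{CoVar}}^{\,2}}{N(t)}=\frac{\widehat{\mathrm D}}{X_1+\cdots+X_{N(t)}}=T_{N(t)}-\frac1{N(t)}.
\end{equation}
Since $N(t)\to\infty$, the results of Section~\ref{sec3} carry over to both statistics on the left.

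\begin{cor}\label{cv}
Assume \eqref{aver} and at least one of the following:
\begin{itemize}
\item[$(i)$] $\mu_\beta<\infty$ for some $\beta>0$, and $\log\Lambda$ is not uniform modulo any $h>0$;
\item[$(ii)$] $\log\Lambda$ does not have a bounded density;
\item[$(iii)$] $\E\Lambda^{i\tau}$ is free of zeros on arbitrarily long real intervals.
\end{itemize}
Then $\widehat{\mathrm{CoVar}}/\sqrt{N(t)}$ has a nondegenerate limit law if and only if $F$ is of Pareto-type with some index $\alpha\in(0,1)$, and the limit is $\sqrt{Z_\alpha}$. The same holds for $\widehat{\mathrm D}/(X_1+\cdots+X_{N(t)})$, with limit $Z_\alpha$.
\end{cor}

\begin{proof}
If $\log\Lambda$ is uniform modulo $h$, it has a density bounded by $1/h$, and $\E\Lambda^{2\pi ik/h}=0$ for all integers $k\neq0$. Each assumption therefore excludes case $(c)$ of Theorem~\ref{main}. A nondegenerate limit with an atom at $1$ is excluded by Lemma~\ref{index} under $(i)$, and by Theorem~\ref{atom} and Darling's theorem under $(ii)$ or $(iii)$. Now apply Theorem~\ref{main} and (\ref{risk}).
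\end{proof}

Condition $(ii)$ covers every $\Lambda$ with an atom. Condition $(iii)$ covers gamma, lognormal, Pareto and uniform mixing. In these models the corollary holds for all positive claim size distributions.

\subsection{A Lower Bound for the Fluctuations}

It is known that $\E Z_\alpha=1-\alpha$ and $\mathbb{V}Z_\alpha=\alpha(1-\alpha)/3$; see \cite{AT}. The resulting relation $3\E Z_\alpha^2=\E Z_\alpha+2(\E Z_\alpha)^2$ also appears in the theory of spin glasses~\cite{MPSTV}. We show that it is the equality case of an inequality. In this sense, Pareto-type claims make the statistics in (\ref{risk}) fluctuate least for a given limiting mean.

\begin{theo}\label{var}
Assume \eqref{aver}, let $F$ be any distribution on $(0,\infty)$, and suppose that $\E T_{N(t)}\to m\in(0,1)$ and $\mathbb{V}T_{N(t)}\to v$. Then
\[
v\geq\frac{m(1-m)}3,
\]
with equality if and only if $F$ is of Pareto-type with index $1-m$. In particular, for every $\Lambda$ and every $\alpha\in(0,1)$, we have $T_{N(t)}\toD Z_\alpha$ if and only if $F$ is of Pareto-type with index $\alpha$.
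\end{theo}

\begin{proof}
For $F$ of Pareto-type with index $1-m$, equality follows from Theorem~\ref{main} and the moments just quoted. For general $F$ put $g_k(s):=\E\{(sX_1)^ke^{-sX_1}\}$, $k\geq1$. These functions are bounded, are integrable with respect to $ds/s$, vanish at $0$ and $\infty$, and satisfy $sg_k'=kg_k-g_{k+1}$. Also $s\Psi'=g_1$. Writing $S^{-2}$ and $S^{-4}$ as gamma integrals, we have
\begin{align*}
\E T_\Psi(t)&=\int_0^\infty tg_2\,e^{-t\Psi}\frac{ds}s,\\
6\,\E T_\Psi(t)^2&=\int_0^\infty(tg_4+t^2g_2^2)\,e^{-t\Psi}\frac{ds}s=\int_0^\infty tg_2\big(6-6tg_1+t^2g_1^2+2tg_2\big)e^{-t\Psi}\frac{ds}s,
\end{align*}
where the last step consists of two integrations by parts. Regard $g:=g_1$ as a function of $w=\Psi(s)\in(0,1)$. Then $ds/s=dw/g$ and $g_2=g(1-g')$; in particular $g'\leq1$. Integrating the terms in $g'$, $gg'$ and $g^2g'$ by parts, we get
\begin{align*}
\E T_\Psi(t)&=\int_0^1(1-tg)\,te^{-tw}dw,\\
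6\,\E T_\Psi(t)^2&=\int_0^1\big(6-10tg+2t^2g^2-\tfrac13t^3g^3+2tg\,g'^2\big)\,te^{-tw}dw.
\end{align*}
Write $g=w\rho$, so that $\rho=s\Psi'(s)/\Psi(s)\in[0,1]$. Then $g\,g'^2\geq w\rho^3+\frac23w^2(\rho^3)'$, and we integrate the last term by parts as well. To state the outcome, let $t=e^u$ and $m_k(u):=\E T_\Psi(e^u)^k$. Put $r(u):=\rho(e^{-u})$ for $u>0$ and $r(u):=0$ otherwise, and let $q_j$ be the density of $\log\xi_j$. We obtain
\begin{align}
m_1&=1-e^{-t}-q_2*r,\label{m1}\\
3m_2&\geq3(1-e^{-t})-5\,q_2*r+2\,q_3*r^2+\big(\tfrac43q_3-\tfrac13q_2-q_4\big)*r^3.\label{m2}
\end{align}

Convolving the Fej\'er density with $\frac12e^{-|u|}$ and rescaling gives a positive probability density $\phi$ with $|\phi'|\leq\delta\phi$, whose Fourier transform is supported by $[-\delta,\delta]$. Put $\phi_j:=\phi*q_j$. Since $e^{-\delta|x|}\leq\phi(u-x)/\phi(u)\leq e^{\delta|x|}$, we can fix $\delta$ so small that $|\phi_j-\phi|\leq\phi/10$ for $j=2,3,4$, and that $\E\Lambda^{i\tau}\neq0$ for $|\tau|\leq\delta$.

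Let $\alpha:=1-m$ and $u\to\infty$. By Lemma~\ref{poiss}$(a)$ and (\ref{m1}), $\E m_2(u+\log\Lambda)\to v+m^2$ and $\E r(u-\log W)\to\alpha$. Moreover $\E W^{i\tau}=\Gamma(2+i\tau)\E\Lambda^{-i\tau}\neq0$ for $|\tau|\leq\delta$. Wiener's division theorem and dominated convergence now give
\[
\phi*m_2\to v+m^2,\qquad\phi_j*r\to\alpha\quad(j=2,3,4).
\]
Convolve (\ref{m2}) with $\phi$ and substitute
\[
r^2=\alpha^2+2\alpha(r-\alpha)+(r-\alpha)^2,\qquad r^3=\alpha^3+3\alpha^2(r-\alpha)+(r+2\alpha)(r-\alpha)^2.
\]
The terms linear in $r-\alpha$ vanish in the limit. The kernel $\frac43\phi_3-\frac13\phi_2-\phi_4$ has integral $0$ and modulus at most $\frac4{15}\phi$, while $2\phi_3\geq\frac95\phi$ and $0\leq r+2\alpha\leq3$. Since $3-5\alpha+2\alpha^2=m+2m^2$, it follows that
\[
3v-m(1-m)\geq\limsup_{u\to\infty}\big(\phi*(r-\alpha)^2\big)(u)\geq0.
\]

If equality holds in the theorem, then $\int_{u-1}^{u+1}(r-\alpha)^2\to0$. Because $r'=\rho-g'\geq-1$ on $(0,\infty)$, this forces $r(u)\to\alpha$. Thus $s\Psi'(s)/\Psi(s)\to\alpha$ as $s\downarrow0$, so $\Psi$ is regularly varying with index $\alpha$. Karamata's theorem completes the proof.
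\end{proof}

\section{Conclusion}\label{sec5}

For positive claims with a finite moment of some positive order, and for every independent counting process that $\mathcal{D}$-averages in time, we have determined when $T_{N(t)}$ converges in distribution and what the limit is. Within this class, the Pareto hypothesis of \cite{LT} is necessary for a nondegenerate limit precisely when $\log\Lambda$ is not uniform modulo any $h>0$. The domain of attraction of $Z_\alpha$ has been identified without any moment condition, and the first two moments of the ratio suffice to recognize it.

Two questions are not settled here. We have not classified the limits with an atom at $1$ for those $\Lambda$ that meet both restrictions of Theorem~\ref{atom}. Nor have we sought converses to the normalized limit theorems of \cite{LT}, which describe how fast $T_{N(t)}$ tends to zero in case $(a)$ of Theorem~\ref{main}.

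\begin{thebibliography}{99}

\bibitem{ALT} H.~Albrecher, S.A. Ladoucette, and J.L. Teugels. Asymptotics of the sample coefficient of variation and the sample dispersion. {\em J. Statist. Plann. Inference}, 140:358--368, 2010.

\bibitem{AT} H.~Albrecher and J.L. Teugels. Asymptotic analysis of a measure of variation. {\em Theory Probab. Math. Statist.}, 74:1--10, 2007.

\bibitem{BCC} I.~Berkes, E.~Cs\'aki, and S.~Cs\"org\H{o}. Almost sure limit theorems for the St.~Petersburg game. {\em Statist. Probab. Lett.}, 45:23--30, 1999.

\bibitem{BGT} N.H. Bingham, C.M. Goldie, and J.L. Teugels. {\em Regular Variation}. Cambridge University Press, Cambridge, 1987.

\bibitem{Br} L.~Breiman. On some limit theorems similar to the arc-sin law. {\em Theory Probab. Appl.}, 10:323--331, 1965.

\bibitem{CG} G.P. Chistyakov and F.~G\"otze. Limit distributions of Studentized means. {\em Ann. Probab.}, 32:28--77, 2004.

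\bibitem{CM} S.~Cs\"org\H{o} and Z.~Megyesi. Merging to semistable laws. {\em Theory Probab. Appl.}, 47:17--33, 2003.

\bibitem{Da} D.A. Darling. The influence of the maximum term in the addition of independent random variables. {\em Trans. Amer. Math. Soc.}, 73:95--107, 1952.

\bibitem{FJT} A.~Fuchs, A.~Joffe, and J.L. Teugels. Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. {\em Teor. Veroyatnost. i Primenen.}, 46:297--310, 2001.

\bibitem{Fu} H.~Furstenberg. {\em Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton University Press, Princeton, 1981.

\bibitem{KM} P.~Kevei and D.M. Mason. The asymptotic distribution of randomly weighted sums and self-normalized sums. {\em Electron. J. Probab.}, 17, 2012. arXiv:1206.4085.

\bibitem{Ko} J.~Korevaar. {\em Tauberian Theory: A Century of Developments}. Springer, Berlin, 2004.

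\bibitem{LT} S.A. Ladoucette and J.L. Teugels. Asymptotic analysis for the ratio of the random sum of squares to the square of the random sum with applications to risk measures. arXiv:math/0511082, 2005. See also {\em Publ. Inst. Math. (Beograd)}, 80(94):219--240, 2006.

\bibitem{LP} G.~Last and M.~Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, Cambridge, 2017.

\bibitem{Len} Lenzi. Breiman's conjecture and normalized jumps of subordinators. Preprint, arXiv:2608.24616, 2026.

\bibitem{LMRS} B.F. Logan, C.L. Mallows, S.O. Rice, and L.A. Shepp. Limit distributions of self-normalized sums. {\em Ann. Probab.}, 1:788--809, 1973.

\bibitem{MZ} D.M. Mason and J.~Zinn. When does a randomly weighted self-normalized sum converge in distribution? {\em Electron. Comm. Probab.}, 10:70--81, 2005.

\bibitem{MPSTV} M.~M\'ezard, G.~Parisi, N.~Sourlas, G.~Toulouse, and M.~Virasoro. Replica symmetry breaking and the nature of the spin glass phase. {\em J. Physique}, 45:843--854, 1984.

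\bibitem{Omey} E.~Omey. Domains of attraction of the random vector $(X,X^2)$ and applications. arXiv:0712.3440, 2007.

\bibitem{Pav} V.~Pavlenkov. Subsequential version of Breiman's conjecture. Preprint, arXiv:2610.29551, 2026.

\bibitem{PPY} M.~Perman, J.~Pitman, and M.~Yor. Size-biased sampling of Poisson point processes and excursions. {\em Probab. Theory Related Fields}, 92:21--39, 1992.

\end{thebibliography}
\end{document}
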